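\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\CMMSE}{C-MMSE}
\DeclareMathOperator{\MEP}{MEP}
\DeclareMathOperator{\CMEP}{C-MEP}
\DeclareMathOperator*{\argmax}{argmax}
\def\bx{\mathbf{x}}
\def\bv{\mathbf{v}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\XML{\mathbf{X}_{\mathrm{MLE}}}
\def\cX{\mathcal{X}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the all-or-nothing transition for maximum-likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

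\begin{abstract}
We consider the exact recovery of a sparse Bernoulli rank-one tensor from Gaussian noise. Corinzia, Penna, Szpankowski and Buhmann showed that the error probability of the \emph{maximum-likelihood estimator} (MLE) drops from at least $1/4$ to $0$ at a critical signal strength. We give an elementary proof of this theorem. It compares one Gaussian variable, the score of the planted signal, with one threshold. A change of measure settles the case of a low score, and a union bound settles the case of a high score. The proof replaces $1/4$ by the conjectured value $1$, and it allows any support size $p^{o(1)}$ in dimension $p$. The same two estimates also give the \emph{all-or-nothing} (AoN) theorems of these authors for the mean-square-error.
\end{abstract}

\section{Introduction}
In many sparse estimation problems, the best achievable error jumps from its trivial value to zero when the signal-to-noise ratio (snr) crosses a critical value. This is the \emph{all-or-nothing} (AoN) phenomenon. For Gaussian additive models it is usually stated for the minimum mean-square-error (MMSE), which the I-MMSE relation ties to a Kullback--Leibler divergence.

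Corinzia, Penna, Szpankowski and Buhmann \cite{cpsb} extended a weak form of the phenomenon to the \emph{maximum-likelihood estimator} (MLE) in sparse tensor-PCA. They bound the divergence by a conditional second-moment method and deduce a rate of decay for the MMSE. They then round the posterior mean, and pass to the error probability with the Markov and Paley--Zygmund inequalities. We show that these steps can all be avoided by treating the set of signals as a code for the Gaussian channel.

\subsection{Contribution}
Our three theorems imply those with the same numbers in \cite{cpsb}. No result from the literature is used in the proofs.
\begin{itemize}
\item Theorem~\ref{th:mep} is the main result. Its whole proof consists of Lemmas~\ref{le:low} and~\ref{le:high}, a few lines each, and a geometric series. It gives the \emph{strict} transition conjectured in \cite{cpsb}. It also relaxes the condition on the sparsity $k$, for tensors of order $d$ and side $p$, from $k\in o(\log^{1/(4d-1)}p)$ to $\log k\in o(\log p)$.
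\item Theorem~\ref{th:general} derives from the same two lemmas the AoN phenomenon for the MMSE under a general overlap condition, with a better recovery rate. Neither regime needs a second moment or the I-MMSE relation. This theorem is not used for Theorem~\ref{th:mep}.
\item Theorem~\ref{th:cmmse} deduces a strict transition for the constrained MMSE.
\end{itemize}

\subsection{Related work}
The AoN phenomenon was found in sparse linear regression \cite{gz,rxz} and then in sparse matrix-PCA \cite{bmr}. Niles-Weed and Zadik \cite{nwz} proved it for the MMSE in the Gaussian additive model, and \cite{cpsb} builds on their argument. Both works condition on the score of the planted signal, in the spirit of \cite{pwb}, in order to control a second moment. We condition on the same variable.

The closest proofs to ours are the direct analyses of the MLE in neighbouring models. These cover (i) exact recovery of a hidden submatrix \cite{bis,hwx}; (ii) exact recovery of a planted sub-hypergraph \cite{hyper}, where the sufficient condition already has the right constant for $k=p^{o(1)}$; and (iii) almost exact recovery of hidden weighted graphs \cite{hl}. The union bounds in \cite{hyper,hl} control separately the planted entries that a competitor drops and the entries that it adds, and balance the two deviations at each overlap. Here a single event serves for all competitors, and nothing has to be balanced. For impossibility, \cite{hyper} uses a covering argument with Fano's inequality or with bounds on correlated Gaussian maxima, while \cite{hl} uses Sibson's mutual information and, for the Gaussian AoN, the I-MMSE relation.

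The ideas behind our two lemmas are classical in channel coding. Lemma~\ref{le:low} is the strong-converse argument of Wolfowitz \cite{wolf}; see also \cite{vh,ppv}. Lemma~\ref{le:high} is a crude form of Berlekamp's tangential bound \cite{berl}; see also \cite{ss,zlm}. What we add is the observation that the tangential exponent matches the overlap condition of \cite{nwz,cpsb} exactly, so that these two lemmas suffice. The impossibility part of Theorem~\ref{th:general} also uses the standard symmetry between the signal and a posterior sample (the Nishimori identity), in a way that resembles the planting trick in \cite{mnssz}.

\section{Setting}
Let $\cX\subset\mathbb{R}^n$ be a set of $M=M_n$ unit vectors, with $M\to\infty$. We observe
\begin{equation}\label{eq:model}
\bY=\sqrt{\lambda}\,\bX+\bZ,
\end{equation}
where $\bX$ is uniform on $\cX$ and $\bZ$ is independent of $\bX$, with law $\Q_0=\mathcal{N}(0,I_n)$. Throughout,\footnote{This is the scaling of \cite{nwz} and \cite[Sec.~III]{cpsb}. The factor $2$ is omitted where $\lambda_n$ is recalled in \cite[Sec.~IV]{cpsb}.}
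\[
\lambda=\beta\lambda_n,\qquad \lambda_n=2\log M,
\]
for a constant $\beta\ge0$. Given $\bX=\bU$, the density of $\bY$ with respect to $\Q_0$ is
\begin{equation}\label{eq:density}
\exp\big(\sqrt{\lambda}\,\langle\bU,\bY\rangle-\lambda/2\big).
\end{equation}

\begin{definition}
We write $\MEP_n(\lambda)$ for the minimum of $\P[\hat\bX\neq\bX]$, and $\MMSE_n(\lambda)$ for the minimum of $\E\|\hat\bX-\bX\|^2$, over estimators $\hat\bX(\bY)$ with values in the unit ball. Given a subset $A\supseteq\cX$ of the ball, $\CMEP_n(\lambda)$ and $\CMMSE_n(\lambda)$ are the same minima over estimators with values in $A$.
\end{definition}

We call $\langle\bU,\bY\rangle$ the \emph{score} of $\bU$. By \eqref{eq:density}, the MLE is $\XML=\argmax_{\bU\in\cX}\langle\bU,\bY\rangle$. The prior is uniform, so the MLE maximizes the posterior probability and hence minimizes the error probability. Since it takes values in $A$,
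\begin{equation}\label{eq:mep}
\MEP_n(\lambda)=\CMEP_n(\lambda)=\P[\XML\neq\bX].
\end{equation}

\begin{definition}
The \emph{planted score} is $T=\langle\bX,\bY\rangle$. For a constant $\gamma>0$, let $\Omega_\gamma=\{T>\sqrt{\gamma\lambda_n}\}$.
\end{definition}

We have $T\sim\mathcal{N}(\sqrt{\beta\lambda_n},1)$. The Gaussian tail bound $\P[\mathcal{N}(0,\sigma^2)\ge u]\le e^{-u^2/(2\sigma^2)}$, $u\ge0$, therefore gives
\begin{equation}\label{eq:tail}
\begin{aligned}
\P[\Omega_\gamma]&\le M^{-(\sqrt\beta-\sqrt\gamma)^2}\to0&&\text{if }\gamma>\beta,\\
\P[\Omega_\gamma^c]&\le M^{-(\sqrt\beta-\sqrt\gamma)^2}\to0&&\text{if }\gamma<\beta.
\end{aligned}
\end{equation}

\section{All-or-nothing phenomenon for general priors}
\label{sec:aon}
This section deals with an arbitrary set $\cX$. The first lemma says that a signal with a low score is rarely found.

\begin{lemma}\label{le:low}
Every estimator $\hat\bX$, possibly randomized, satisfies
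\[
\P[\hat\bX=\bX,\ \Omega_\gamma^c]\le M^{\gamma-1}.
\]
\end{lemma}
\begin{proof}
Let $\theta=\sqrt{\gamma\lambda_n}$. Where $\langle\bU,\bY\rangle\le\theta$, the density \eqref{eq:density} is at most $e^{\sqrt\lambda\theta-\lambda/2}\le e^{\theta^2/2}=M^\gamma$. Summing over the values $\bU$ of $\bX$,
\[
\P[\hat\bX=\bX,\ \Omega_\gamma^c]\le\frac1M\sum_{\bU\in\cX}M^\gamma\,\Q_0[\hat\bX=\bU]\le M^{\gamma-1}.\qedhere
\]
\end{proof}

The second lemma says that a signal with a high score is rarely beaten by a given competitor.

\begin{definition}
The \emph{separation} of two unit vectors with overlap $\rho=\langle\bU,\bV\rangle$ is
\[
\Delta(\bU,\bV)=\frac{1-\rho_+}{1+\rho_+}\in[0,1],\qquad\rho_+=\max\{\rho,0\}.
\]
\end{definition}

\begin{lemma}\label{le:high}
For all $\bU,\bV\in\cX$,
\[
\P\big[\langle\bV,\bY\rangle\ge T,\ \Omega_\gamma\,\big|\,\bX=\bU\big]\le M^{-\gamma\Delta(\bU,\bV)}.
\]
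\end{lemma}
\begin{proof}
If $\rho=1$ the bound equals $1$, and if $\rho=-1$ the event is empty. Let $|\rho|<1$. The vector $\bV-\rho\bU$ is orthogonal to the signal $\bU$, so on the event in question
\[
\langle\bV-\rho\bU,\bZ\rangle=\langle\bV,\bY\rangle-\rho T\ge(1-\rho)\sqrt{\gamma\lambda_n}.
\]
The left side has law $\mathcal{N}(0,1-\rho^2)$. By the Gaussian tail bound, the probability is at most $M^{-\gamma(1-\rho)/(1+\rho)}\le M^{-\gamma\Delta(\bU,\bV)}$.
\end{proof}

Nothing more is needed for the main theorem, and the reader may go directly to Section~\ref{sec:mle}. In the rest of this section we apply the two lemmas to the mean-square-error.

\begin{definition}
The \emph{overlap rate function} $r_n$ is given by $\P[\langle\bX_1,\bX_2\rangle\ge t]=M^{-r_n(t)}$, where $\bX_1,\bX_2$ are independent and uniform on $\cX$. We also set
\[
K_n=\E\sum_{\bV\in\cX}M^{-\Delta(\bX,\bV)}\ge1,\qquad\kappa_n=\frac{1+\log K_n}{\log M}.
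\]
\end{definition}

\begin{theorem}\label{th:general}
If $\kappa_n\to0$, then
\begin{align*}
&\MMSE_n(\beta\lambda_n)\to1&&\text{for }0\le\beta<1,\\
&\MMSE_n(\beta\lambda_n)\in\mathcal{O}(\kappa_n)&&\text{for }\beta>1.
\end{align*}
In particular, let $\tau_n\to0$ with $(\log\lambda_n)/\lambda_n\in o(\tau_n)$, and suppose that
\begin{equation}\label{eq:overlap}
r_n(t)\ge\frac{2t}{1+t}-\delta_n\quad\text{for all }t\in[0,1],
\end{equation}
where $0\le\delta_n\in o(\tau_n)$. Then the MMSE tends to $1$ for $\beta<1$ and is in $o(\tau_n)$ for $\beta>1$.
\end{theorem}

Theorem~1 of \cite{cpsb} is the last statement under the stronger assumption $\lambda_n^{-1/2+\epsilon}\in o(\tau_n)$.

\begin{proof}
We use three short lemmas, proved in the appendix. For $\beta>1$ the MLE already attains the claimed rate, as one sees by summing Lemma~\ref{le:high} over the competitors.

\begin{lemma}\label{le:all}
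If $\beta>1$, then $\E\|\XML-\bX\|^2\in\mathcal{O}(\kappa_n)$.
\end{lemma}

For $\beta<1$, draw $\bX'$ from the posterior, independently of $\bX$ given $\bY$. The posterior mean attains the MMSE, so
\begin{equation}\label{eq:replica}
1-\MMSE_n(\lambda)=\E\big\|\E[\bX|\bY]\big\|^2=\E\langle\bX,\bX'\rangle.
\end{equation}

\begin{lemma}\label{le:nothing}
If $0<\beta<1$ and $\kappa_n\to0$, then $\langle\bX,\bX'\rangle_+\to0$ in probability.
\end{lemma}

Overlaps are bounded, so the nonnegative quantity \eqref{eq:replica} tends to $0$. The case $\beta=0$ follows from $\MMSE_n(\lambda_n/2)\le\MMSE_n(0)\le1$, which holds because an estimator may ignore $\bY$. Finally, the hypotheses of the last statement give $\kappa_n\in o(\tau_n)$ by the next bound.

\begin{lemma}\label{le:count}
Condition \eqref{eq:overlap} implies $K_n\le M^{\delta_n}(1+\log M)$.
\end{lemma}

This completes the proof.
\end{proof}

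By \eqref{eq:replica} and the Cauchy--Schwarz inequality, every estimator in the unit ball satisfies
\begin{equation}\label{eq:corr}
\big|\E\langle\hat\bX,\bX\rangle\big|\le\sqrt{1-\MMSE_n(\lambda)}.
\end{equation}
Together with Lemma~\ref{le:all}, this shows that the correlation of the MLE with the signal jumps from $0$ to $1$ at $\beta=1$ whenever $\kappa_n\to0$. Such a transition for the MLE was conjectured in \cite[Sec.~5]{nwz}.

\section{Maximum-likelihood estimation}
\label{sec:mle}
We now turn to the error probability. By \eqref{eq:mep} and Lemma~\ref{le:low},
\begin{equation}\label{eq:lower}
1-\MEP_n(\lambda)\le\P[\Omega_\gamma]+M^{\gamma-1}.
\end{equation}
If the MLE errs, then some $\bV\ne\bX$ has score at least $T$. By Lemma~\ref{le:high} and a union bound,
\begin{equation}\label{eq:upper}
\MEP_n(\lambda)\le\P[\Omega_\gamma^c]+\E\sum_{\bV\in\cX\setminus\{\bX\}}M^{-\gamma\Delta(\bX,\bV)}.
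\end{equation}

\subsection{Application to sparse tensor-PCA}
In the sparse Bernoulli tensor-PCA model of order $d\ge2$, the signal in \eqref{eq:model} is $\bX=\bx^{\otimes d}$, where $\bx$ is uniform among the vectors of $\{0,k^{-1/2}\}^p$ with exactly $k$ nonzero entries. Thus $n=p^d$ and $M=\binom pk$, and limits are taken as $p\to\infty$. As in \cite{cpsb}, the constraint set $A$ consists of the unit vectors in $\{0,k^{-d/2}\}^n$.

\begin{theorem}\label{th:mep}
In the sparse Bernoulli tensor-PCA model with $d\ge2$ and $\log k\in o(\log p)$,
\[
\lim_{p\to\infty}\MEP_n(\beta\lambda_n)=
\begin{cases}1&\beta<1,\\0&\beta>1.\end{cases}
\]
The quantity $\CMEP_n(\beta\lambda_n)$ has the same limits.
\end{theorem}

\begin{proof}
By \eqref{eq:mep} it suffices to treat the MEP. Fix $\gamma$ strictly between $\beta$ and $1$. If $\beta<1$, the right side of \eqref{eq:lower} tends to $0$ by \eqref{eq:tail}.

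Let $\beta>1$. Each competitor is $\bV=\bv^{\otimes d}$, where $\bv$ arises from $\bx$ by replacing $m\ge1$ of the $k$ indices in its support. For a given $m$ there are $\binom km\binom{p-k}m\le(kp)^m$ of them. With $q=1-m/k$, the overlap is $\langle\bX,\bV\rangle=q^d\le q^2$, so
\[
\Delta(\bX,\bV)\ge\frac{1-q^2}{1+q^2}\ge\frac{1-q^2}{1+q}=\frac mk.
\]
Since $M\ge(p/k)^k$, it follows that
\begin{equation}\label{eq:swap}
M^{-\Delta(\bX,\bV)}\le(k/p)^m.
\end{equation}
Hence \eqref{eq:upper} gives
\[
\MEP_n(\beta\lambda_n)\le\P[\Omega_\gamma^c]+\sum_{m=1}^k\left(\frac{k^{\gamma+1}}{p^{\gamma-1}}\right)^m.
\]
The first term vanishes by \eqref{eq:tail}. The ratio of the geometric sum tends to $0$, because $\gamma>1$ and $k=p^{o(1)}$, so the sum vanishes too.
\end{proof}

Combining the two theorems settles the constrained MMSE. Theorem~3 of \cite{cpsb} assumes $k\in o(\log^{1/(2d-1)}p)$ and gives the lower bound $1$ for $\beta<1$.

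\begin{theorem}\label{th:cmmse}
Under the assumptions of Theorem~\ref{th:mep},
\[
\lim_{p\to\infty}\CMMSE_n(\beta\lambda_n)=
\begin{cases}2&\beta<1,\\0&\beta>1.\end{cases}
\]
\end{theorem}
\begin{proof}
The MLE takes values in $A$, so $\CMMSE_n\le4\MEP_n$. This settles $\beta>1$. Next, \eqref{eq:swap} and the count of competitors give $K_n\le\sum_{m=0}^kk^{2m}\le(k+1)k^{2k}$, and hence
\[
\kappa_n\le\frac{2+2\log k}{\log(p/k)}\to0.
\]
An estimator with values in $A$ has unit norm, so its mean-square-error is $2-2\E\langle\hat\bX,\bX\rangle$. For $\beta<1$ this tends to $2$ uniformly in the estimator, by Theorem~\ref{th:general} and \eqref{eq:corr}.
\end{proof}

\section{Conclusion}
We proved a strict AoN transition for the MLE in sparse tensor-PCA by comparing the planted score with a threshold close to $\sqrt{2\log M}$. The argument also explains the function $2t/(1+t)$ in the overlap condition. At the critical snr, a competitor with overlap $t$ beats a typical planted score with probability at most about $M^{-(1-t)/(1+t)}$. Condition \eqref{eq:overlap} says that the expected number of such competitors is at most about the reciprocal of this probability.

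We made no attempt to reach polynomial sparsity in Theorem~\ref{th:mep}. Some restriction on $k$ is to be expected: in the symmetric matrix model, the thresholds for exact and almost exact recovery separate beyond $k=p^{1/9}$ \cite{hwx}.

\appendices
\section{Postponed proofs of Section~\ref{sec:aon}}

\begin{proof}[Proof of Lemma~\ref{le:all}]
Fix $1<\gamma<\beta$ and let $D=\Delta(\bX,\XML)$. The MLE has score at least $T$. By Lemma~\ref{le:high}, for every $a\ge0$,
\begin{align*}
\P[D\ge a,\ \Omega_\gamma]&\le\E\sum_{\bV:\,\Delta(\bX,\bV)\ge a}M^{-\gamma\Delta(\bX,\bV)}\\
&\le K_nM^{-(\gamma-1)a}.
\end{align*}
Integrating over $a$,
\[
\E[D\,\one_{\Omega_\gamma}]\le\int_0^\infty\min\{1,K_nM^{-(\gamma-1)a}\}\,da=\frac{\kappa_n}{\gamma-1}.
\]
Unit vectors satisfy $\|\bU-\bV\|^2=2(1-\rho)\le4\Delta(\bU,\bV)$. Therefore
\[
\E\|\XML-\bX\|^2\le\frac{4\kappa_n}{\gamma-1}+4\P[\Omega_\gamma^c].
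\]
The last term is in $o(\kappa_n)$ by \eqref{eq:tail}, since $\kappa_n\ge1/\log M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:nothing}]
It suffices to show that $\P[\Delta(\bX,\bX')\le a]\to0$ for each fixed $a\in(0,1)$. Choose $0<\eta<\beta$ with $3\eta<(1-\beta)(1-a)$. Write $\pi(\bV)=\P[\bX=\bV|\bY]$ for the posterior, and let $h=M^{\beta+2\eta-1}$. Note that $(\bX,\bX',\bY)$ and $(\bX',\bX,\bY)$ have the same law.

We first show that the posterior is spread out. We have $\P[\bX'=\bX\,|\,\bX,\bY]=\pi(\bX)$. Thus Lemma~\ref{le:low}, applied to the randomized estimator $\bX'$, reads
\[
\E\big[\pi(\bX)\one_{\Omega^c_{\beta+\eta}}\big]\le M^{\beta+\eta-1}=hM^{-\eta}.
\]
By symmetry, Markov's inequality and \eqref{eq:tail},
\[
\P[\pi(\bX')>h]=\P[\pi(\bX)>h]\le\P[\Omega_{\beta+\eta}]+M^{-\eta}\to0.
\]

By symmetry again, we lose only a factor $2$ by requiring that $\bX'$ score at least as high as $\bX$:
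\[
\P[\Delta(\bX,\bX')\le a]\le2\,\P[\Delta(\bX,\bX')\le a,\ \langle\bX',\bY\rangle\ge T].
\]
At a cost of $o(1)$, we may intersect the event on the right with $\{\pi(\bX')\le h\}$ and with $\Omega_{\beta-\eta}$. Given $(\bX,\bY)$, each remaining value $\bV$ of $\bX'$ has probability $\pi(\bV)\le h$. The probability of the intersection is therefore at most
\begin{align*}
&h\,\E\sum_{\bV:\,\Delta(\bX,\bV)\le a}\one_{\{\langle\bV,\bY\rangle\ge T\}}\one_{\Omega_{\beta-\eta}}\\
&\qquad\le h\,\E\sum_{\bV:\,\Delta(\bX,\bV)\le a}M^{-(\beta-\eta)\Delta(\bX,\bV)}\\
&\qquad\le h\,M^{(1-\beta+\eta)a}K_n\le M^{3\eta-(1-\beta)(1-a)}K_n,
\end{align*}
where the first inequality is Lemma~\ref{le:high}. The last exponent is a negative constant and $K_n\le M^{\kappa_n}=M^{o(1)}$, so the bound tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:count}]
Let $u\in[0,1)$ and $t=(1-u)/(1+u)$. Then $\Delta(\bX,\bV)\le u$ if and only if $\langle\bX,\bV\rangle\ge t$, and $2t/(1+t)=1-u$. By \eqref{eq:overlap},
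\[
\E\,\big|\{\bV\in\cX:\Delta(\bX,\bV)\le u\}\big|=M^{1-r_n(t)}\le M^{u+\delta_n}.
\]
For $\Delta\in[0,1]$ we have
\[
M^{-\Delta}=\frac1M+\log M\int_0^1M^{-u}\,\one_{\{\Delta\le u\}}\,du.
\]
Summing over $\bV$ and taking expectations gives $K_n\le1+M^{\delta_n}\log M\le M^{\delta_n}(1+\log M)$.
\end{proof}

\end{document}
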